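# Using a Small Battery to Solve Non-Critical Random Mean-Payoff Games in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Mean-Payoff Game with $n$ vertices, $m$ edges and weights bounded by $W$, a player who can keep his energy non-negative may need $(n-1)W$ units to start with. We prove that on sparse random graphs $O(W\log^2 n)$ units suffice, with high probability and for all weight functions at once. The distribution of owners and out-degrees has to satisfy an explicit non-criticality condition. The bound covers the random benchmark family of Brim and Chaloupka. On these graphs, the minimal initial energies for arbitrary integer weights and any battery size can be computed in time $O(mW\log^2 n)$. We also design a path-following algorithm for independent real weights in $[-1,1]$ with densities at most $\phi$. On the same graphs it computes the exact values, optimal strategies and minimal initial energies in $O(\phi m\log^6(\phi m+2))$ expected arithmetic operations.

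## 1 Introduction

A *Mean-Payoff Game* (MPG) [10, 18] is played by Max and Min, who move a token forever along the edges of a weighted directed graph. The owner of the current vertex selects the next edge. Max wants the long-run average weight to be large and Min wants it to be small. If the weights are read as changes of energy, one can also ask how much initial energy Max needs in order never to go below zero. This is the *lower-bound problem*. If the energy is kept in a battery of size $b$, it is the *lower-weak-upper-bound problem* [3].

For integer weights bounded by $W$, value iteration solves both problems in time $O(mnW)$ [5]. The factor $nW$ is the size of a battery that is always large enough. Brim and Chaloupka [4] gave a strategy improvement algorithm with a slightly larger bound. They tested it on sparse random graphs with up to a million vertices, shifting the weights so that the values were close to zero. Their measured running times grow roughly linearly, whereas the bounds are quadratic. This paper asks whether such games really can be solved in near-linear time.

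The results known to us do not answer this question. A quasi-polynomial algorithm [15] and then strongly polynomial algorithms appeared in 2026; the smallest bound for MPGs stated by Comin [7] is $O(m+n^{58.70})$. For randomly perturbed weights, Loff and Skomra [13, 14] and Asadi, Chatterjee and Luo [2] proved polynomial bounds. Allamigeon, Benchimol and Gaubert [1] proved a polynomial average bound for flip-invariant distributions. Combes and Touati [6] solved random parity games of sufficiently large degree in time $O(n^2+nm)$. To our knowledge, no near-linear bound was known for two-player MPGs on sparse random graphs.

Our main result (Theorem 2) says that such graphs need only a small battery. Let the owners and out-degrees be drawn from a fixed *non-critical* distribution, as defined in Section 4.1, and let the heads of the edges be random. With probability $1-n^{-\Omega(\log n)}$, every finite minimal initial energy is $O(W\log^2 n)$, even if an adversary chooses the weights after seeing the graph. This covers fair ownership whenever out-degrees above two occur, alternating games with constant out-degrees at least two, and the family "rand$x$" of [4]. In the one-layer model with owners independent of out-degrees of finite variance, the condition is exact: if it fails, some weights require $\Omega(n^{1/20}W)$ energy (Theorem 4).

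For bounded integer weights, the small battery immediately gives near-linear time for both energy problems. Exact values and real weights need a new algorithm. We design one whose expected time is almost linear in the product of the number of edges, the battery size and the density bound of the weights (Theorem 1). It requires independent weights with bounded densities, and it is analyzed in the unit-cost real arithmetic model. Together, the two theorems solve non-critical random MPGs exactly in near-linear expected time (Theorem 3).

Several of our tools have earlier sources. The algorithm is related to parametric shortest paths [12] and to Lemke's method for games [11]. The independence between an unused edge and the solution is exploited in [13]. The data structure combines Euler tours [17] with lazy threshold counting in the style of [8]. Counting fixed points by their empirical distribution is a known method for random Boolean networks [16].

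## 2 Preliminaries

An *arena* is a finite directed multigraph $(V,E)$, with loops allowed and all out-degrees positive, together with a partition $V=V_{\rm Max}\cup V_{\rm Min}$. We write $n=|V|$ and $m=|E|$. Cycles are simple. An MPG is an arena with weights $w:E\to\mathbb R$. Each vertex has a *value* $\nu(v)$, the limit average weight that both players can secure, and positional strategies suffice [10].

For numbers $z_e$ indexed by the edges $e=(v,u)$ leaving $v$, we write $\operatorname{opt}_v z_e$ for their minimum if $v\in V_{\rm Max}$ and for their maximum if $v\in V_{\rm Min}$.

Let $\mathsf{lb}^w(v)\in[0,\infty]$ be the least $x\ge0$ such that, starting at $v$, Max can ensure that every prefix of the play has weight at least $-x$. The number $\mathsf{lwub}^w_b(v)$ is defined in the same way, except that every segment of the play must also have weight at least $-b$. We use two standard facts [3, 5], which hold for real weights as well.

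- **(F1)** $\mathsf{lb}^w$ is the least $x\in[0,\infty]^V$ with $x_v\ge\operatorname{opt}_v(x_u-w_e)$ for all $v$. It satisfies $x_v=\max(0,\operatorname{opt}_v(x_u-w_e))$.
- **(F2)** $\mathsf{lb}^w(v)$ is finite if and only if $\nu(v)\ge0$. It is then at most $(n-1)\max_e|w_e|$.

The *dual* game is obtained by exchanging the owners and negating the weights. Its minimal initial energies are denoted by $\mathsf{lb}_*^w$. They are finite exactly where $\nu\le0$.

The *capacity* $\kappa$ of an arena is the supremum of the finite numbers $\mathsf{lb}^w(v)$ and $\mathsf{lb}_*^w(v)$, over all $v$ and all $w:E\to[-1,1]$. Thus $\kappa\le n-1$. By scaling, weights bounded by $W$ give finite energies of at most $\kappa W$.

**Lemma 1.** *Let an integer $K\ge\max(\kappa,1)$ be given, and let $|w_e|\le W$ for all $e$.*

*(a) If $b\ge KW$, then $\mathsf{lwub}^w_b=\mathsf{lb}^w$. For integer weights and $W\ge1$, both $\mathsf{lb}^w$ and $\mathsf{lwub}^w_b$, for any integer $b\ge0$, can be computed in time $O(mKW)$.*

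*(b) The optimal total weight of the $h$-step game from $v$ differs from $h\nu(v)$ by at most $2KW$.*

*Proof.* (a) Let Max use edges attaining the optimum in (F1), starting from a vertex of finite energy. The play stays among such vertices, and a segment starting at $u$ has weight at least $-\mathsf{lb}^w(u)\ge-KW$. This gives the equality. Value iteration with bound $b$ computes $\mathsf{lwub}_b^w$ by raising each vertex at most $b+1$ times, at a cost proportional to its degree [4, 5]. We run it with the bound $\min(b,KW)$.

(b) The weights $w-\nu(v)$ are bounded by $2W$, and both energies at $v$ are finite for them. So each player can keep the total deviation from $h\nu(v)$ against him below or equal to $2KW$. ∎

## 3 The Algorithm

In this section the arena is fixed. The weights are independent and lie in $[-1,1]$, with densities at most $\phi$. In particular, $\phi\ge1/2$. Arithmetic operations and comparisons on reals have unit cost.

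The idea is to let the players share one battery of size $b$ and to charge Max a *toll* $t$ for every move. As $t$ goes from $-1$ to $1$, the part of the battery that Max needs at a vertex grows from $0$ to $b$. If $b$ is large enough, it crosses the middle of the battery exactly when $t$ equals the value of the vertex. The algorithm follows this growth. Each quantity moves monotonically and by only $O(b)$ in total, and this is what limits the work.

### 3.1 The curve

Let $b=2a+3$, where $a\ge1$. For $t\in[-1,1]$ and $x\in[0,b]^V$, put

$$z_e=x_u+t-w_e\quad\text{for } e=(v,u),\qquad y_v=\operatorname{opt}_v z_e,\qquad F_t(x)_v=\min(b,\max(0,y_v)).$$

The map $F_t$ is monotone and 1-Lipschitz in the maximum norm. The *curve* $\mathcal C$ is the set of points $(t,x)$ with $x=F_t(x)$. For example, for one vertex with a loop of weight $w$, we have $x=0$ for $t<w$ and $x=b$ for $t>w$, while at $t=w$ every $x\in[0,b]$ occurs.

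The analysis also uses *variants* of the game. In a variant we delete some edges, keeping the out-degrees positive, and *pin* some vertices. Pinning $v$ means replacing $F_t(x)_v$ by a constant in $[0,b]$.

Almost surely, all weights lie in $(-1,1)$ and distinct cycles have distinct mean weights. We assume this from now on.

**Lemma 2.** *The curve of the game, and of every variant, is a chain in the coordinatewise order. If $t$ is not the mean weight of a cycle, then $\mathcal C$ has exactly one point $(t,x)$, and*

$$x\le\mathsf{lb}^{w-t},\qquad b-x\le\mathsf{lb}_*^{w-t}.$$

*Proof.* Let $t\le t'$, $x\le F_t(x)$ and $x'\ge F_{t'}(x')$. Suppose that $\Delta=\max_v(x_v-x'_v)$ is positive and attained at $v$. Then $v$ is not pinned. Since $x_v>0$ and $x'_v<b$, we have $x_v\le y_v$ and $x'_v\ge y'_v$.

Choose $e=(v,u)$ attaining $y'_v$ if $v\in V_{\rm Max}$, and attaining $y_v$ otherwise. Then $x_v\le z_e$ and $x'_v\ge z'_e$, so

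$$\Delta\le z_e-z'_e=x_u-x'_u+t-t'\le\Delta.$$

Hence $t=t'$, the vertex $u$ also attains $\Delta$, and $x_v=x_u+t-w_e$. Repeating the step, we find a cycle of mean weight $t$ on which $x>x'$.

Two incomparable points of the curve would therefore give two disjoint cycles with the same mean. So the curve is a chain.

A fixed point of $F_t$ exists by Tarski's theorem. If $t$ is not a cycle mean, the argument above shows that it lies below every $x'$ with $x'\ge F_t(x')$. This gives uniqueness. By (F1) it applies to $x'=\min(b,\mathsf{lb}^{w-t})$. The last inequality follows because $b-x$ is a fixed point for the dual game with toll $-t$. ∎

A *basis* chooses for each vertex $v$ an outgoing edge $\tau(v)$ and one of the five *zones*

$$(-\infty,0],\quad[0,a],\quad[a,a+3],\quad[a+3,b],\quad[b,\infty).$$

The vertex is *free* if its zone is bounded. We put $x_v=y_v$ for free vertices, $x_v=0$ in the first zone and $x_v=b$ in the last. The basis imposes the $n$ equations $y_v=z_{\tau(v)}$ on the $n+1$ unknowns $(t,y)$. Its *constraints* are the following:

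- for each unchosen edge $e$ leaving $v$, the inequality $y_v\le z_e$ if $v\in V_{\rm Max}$, and $z_e\le y_v$ otherwise;
- the inequalities saying that each $y_v$ lies in its zone;
- $-1\le t\le1$.

Every feasible point of a basis lies on $\mathcal C$, and every point of $\mathcal C$ is feasible for some basis.

Consider the chosen edges whose heads are free. There are three cases.

- If they contain no cycle, the equations define a *sloped* line, parametrized by $t$. The slope of $y_v$ is the number of chosen edges from $v$ to the first head that is not free.
- If they contain one cycle, then $t$ equals its mean weight and the equations define a *vertical* line. Along it, $y_v$ rises at rate $1$ if these edges lead from $v$ to the cycle, and is constant otherwise.
- If they contain two cycles, the equations have no solution.

Each line has an upward direction, in which all of $t,x,y,z$ are non-decreasing and $t+\sum_vx_v$ increases.

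**Lemma 3.** *Almost surely, $\mathcal C$ contains an upward polygonal walk from $(-1,\mathbf 0)$ to $(1,b\mathbf 1)$ whose segments are the feasible sets of distinct bases. At the end of each segment except the last, exactly one constraint is tight. The next basis is obtained by a* pivot: *switching to the tight edge, or moving the tight vertex to the next zone.*

*Proof.* Almost surely, no feasible point of a basis has two tight constraints. Indeed, each equation and each tight edge constraint expresses a different weight as an affine function of $(t,y)$. Any other tight constraint fixes a coordinate. If $j$ of the two constraints fix coordinates, then $n+2-j$ weights lie in a fixed affine subspace of dimension at most $n+1-j$. This has probability zero, and there are finitely many cases.

A non-empty feasible set is bounded. It is therefore a proper segment, with one tight constraint at each end and none inside. An inner point is feasible for only one basis. An endpoint with $|t|<1$ is feasible for exactly two, which differ in the tight edge or zone.

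These two segments leave the endpoint in opposite directions. Otherwise they would contain distinct points with equal $t+\sum_v x_v$, which is impossible in a chain. The walk starting at $(-1,\mathbf 0)$ thus always continues upward and never repeats a basis. It ends at $t=1$, where the unique fixed point is $b\mathbf 1$. ∎

Let $S_1,\dots,S_q$ be the sloped segments of the walk, and let $S_i$ cover the tolls $[t_{i-1},t_i]$. The first and the last segment of the walk are sloped, since $\pm1$ are not cycle means.

The walk is *separated* if no vertex has the zone $[a,a+3]$ on a sloped segment. In that case, on each $S_i$ every vertex is either *low*, with a zone below the middle one, or *high*. Zones only move up. Every vertex is low on $S_1$ and high on $S_q$. Let $i(v)$ be the last index for which $v$ is low.

**Lemma 4.** *If $a>2\kappa$, the walk is separated. Whenever it is separated, the following hold.*

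*(a) $\nu(v)=t_{i(v)}$. It is optimal for Max to use at $v$ the edge chosen on $S_{i(v)}$, and for Min to use the edge chosen on $S_{i(v)+1}$.*

*(b) For $t\in(t_{i-1},t_i]$, let $(t,x)\in S_i$. Then $\mathsf{lb}^{w-t}(v)=x_v$ if $v$ is low on $S_i$, and $\mathsf{lb}^{w-t}(v)=\infty$ otherwise.*

*Proof.* Every sloped segment contains a point whose toll is not a cycle mean. At this point, Lemma 2 and (F2) give $x_v\le2\kappa$ or $b-x_v\le2\kappa$ for every $v$. If $a>2\kappa$, this excludes the middle zone.

Now let the walk be separated and let $v$ be low on $S_i$. Throughout $S_i$ we have $x_v<b$, and hence

$$x_v\ge x_u+t-w_e\tag{1}$$

for the chosen edge $e=(v,u)$ if $v\in V_{\rm Max}$, and for every outgoing edge if $v\in V_{\rm Min}$. It follows that $x_u\le a+2$, so $u$ is low on $S_i$ too.

Consequently, $i(\cdot)$ never decreases along a play from $v$ that agrees with the stated strategy of Max. It is eventually equal to some $j\ge i(v)$. Summing (1) at the upper end of $S_j$ shows that the limit average is at least $t_j\ge t_{i(v)}$.

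Symmetrically, high vertices satisfy the reverse of (1) with the players exchanged. Against the stated strategy of Min, $i(\cdot)$ never increases and is eventually some $j\le i(v)$. Summing at the lower end of $S_{j+1}$ shows that the limit average is at most $t_j\le t_{i(v)}$. This proves (a).

In (b), high vertices have $\nu\le t_{i-1}<t$, so their energy is infinite. By (1) and (F1), $\mathsf{lb}^{w-t}\le x$ on the low vertices. For the converse, apply Lemma 2 to tolls $t'\uparrow t$ that are not cycle means, and use $\mathsf{lb}^{w-t'}\le\mathsf{lb}^{w-t}$. ∎

### 3.2 Following the curve

We cannot afford to update every vertex after each pivot. Instead, we examine a constraint only when it may be close to becoming tight.

Apart from $t\le1$, only the edge constraints and the upper zone constraints can stop an upward move. We call them *guards*. A guard has the form $p\le p'$, where both sides are non-decreasing along the walk. Its *slack* $p'-p$ cannot vanish until $p$ has risen by that amount.

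We store the quantities $x_v,y_v,z_e$ as nodes with parent pointers:

- $z_e$ points to $x_u$ with length $1$, where $e=(v,u)$;
- $y_v$ points to $z_{\tau(v)}$ with length $0$;
- $x_v$ points to $y_v$ with length $0$ if $v$ is free, and is a root otherwise.

Each possible guard also gets a private leaf, attached with length $0$ to its node $p$. There are $O(m)$ nodes. On a sloped segment the pointers form a forest, and each node rises at a rate equal to its depth. On a vertical segment we keep one pointer of the cycle aside. Then one tree rises at rate $1$ and the others stand still.

A pivot changes at most one pointer and no values. We remove the old pointer, insert the pointer kept aside if it no longer closes a cycle, and then insert the new pointer or keep it aside. This takes $O(1)$ links, cuts and descendant tests.

**Lemma 5.** *Fix a set of $L$ positive budgets. A forest as above can be maintained under links, cuts, descendant tests, reading of values and depths, and the following operations.*

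- *Set an* alarm *with a budget $r$ on a node that has none.*
- *Advance, with either kind of rates, for a given duration or until some alarm rings.*

*An alarm rings, and disappears, only after its node has risen by at least $r/2$. While it is set, the node rises by at most $r$. A sequence of $Q$ operations takes time $O((m+Q)L\log^2(2m))$.*

*Proof.* Write each tree as a depth-first bracket sequence, so that subtrees are intervals. Store the concatenation in the leaves of a 2–3 tree, and let $H=O(\log(2m))$ bound its height. We call its inner nodes *cells*. A link or cut moves an interval and adds a constant to its depths. A descendant test compares positions.

Updates are lazy. Each cell has a tag $(c,\alpha,\beta)$ with $\beta\ge0$. It says that for each leaf below it, the pair (depth $\ell$, value $z$) obtained from the lower tags is to be replaced by $(\ell+c,\ z+\alpha+\beta\ell)$. Such maps are closed under composition. To *push* a cell is to pass its tag to its children and clear it. Every operation first pushes, from the top down, the $O(H)$ cells that it reads or restructures. In particular, when an alarm is set there are no tags above it.

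For an alarm below a cell, we call $\alpha+\beta\ell$ its *pending rise* at that cell. This is a sum of actual rises of the node, so it is non-negative. The cell is *due* if some alarm of budget $r$ has pending rise at least $r/(2H)$ there. For each budget, the cell stores the largest $\ell$ among the alarms of that budget below it. Since $\beta\ge0$, we can test whether a cell is due, or push it, in time $O(L)$. Rise that reaches a leaf is added to a counter of its alarm.

To advance, we first push due cells until none is left. If some counters have reached $r/2$, their alarms ring and we stop. Otherwise we add to the tag of the root cell until it becomes due or the duration is over, and repeat. For vertical rates, we split off the rising tree beforehand and join it back afterwards. While values rise, each counter is below $r/2$ and each of the at most $H$ pending rises of an alarm is at most $r/(2H)$. This proves both guarantees.

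For the running time, use the potential

$$\sum_{\text{alarms}}\ \sum_{\text{cells above the alarm}}(\text{height of the cell})\cdot\frac{\text{pending rise}}{r}.$$

No push increases it, and pushing a due cell decreases it by at least $1/(2H)$. Advancing adds at most $H$ during the life of one alarm. So there are at most $2H^2$ pushes of due cells per alarm. The remaining work is $O(LH)$ per operation and per ring, and $O(mL)$ for initialization. ∎

A run has a precision $\delta\le1$. To *inspect* a guard, we read its slack $s$. If $s<\delta$, the guard becomes *hot*. Otherwise it is not hot, and we set an alarm on its leaf, whose budget is the power of two with $s/4<r\le s/2$. Slacks are at most $b+4$, so $L=O(\log(b/\delta))$ budgets suffice.

A guard cannot become tight while its alarm is set. Hence only hot guards can *block*, that is, be tight with decreasing slack. For a hot guard we compute the blocking moment directly from the two rates. A pivot replaces the blocking guard by at most one new guard. All other alarms remain valid.

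```
proc Sweep(b, δ)
1  start at t = −1, x = 0; all guards are new
2  while t < 1 do
3      inspect every guard that is new, is hot, or whose alarm has rung
4      if at least three guards are hot then abort
5      advance until t = 1, a hot guard blocks, or an alarm rings
6      if a hot guard blocks then pivot
7  return the list of pivots with their tolls

proc Solve
1  for a = 1, 2, 4, ... do
2      b := 2a + 3;  k := ⌈log₂ b⌉
3      while Sweep(b, 2^(−k)) aborts do k := ⌈3k/2⌉
4      if the walk is separated then return the solution given by Lemma 4
```

A sweep that does not abort follows the walk of Lemma 3. Separation can be tested, and the solution extracted, by replaying the list of pivots in linear time. The next two lemmas bound the cost of a sweep and the probability that it aborts.

**Lemma 6.** *Sweep$(b,\delta)$ takes expected time $O(\phi mbL^2\log^2(2m))$. Almost surely, its time is $O(mb\delta^{-1}L\log^2(2m))$.*

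*Proof.* Let $R$ be the number of rings. There are at most $4n$ zone pivots. Between consecutive rings or zone pivots, all pivots take place among at most two hot edges and the chosen edges at their tails. These allow at most four bases, and no basis repeats. So the sweep makes $O(m+R)$ operations of Lemma 5.

A ring requires a rise of more than $\delta/8$, and no node rises by more than $b+4$ in total. Hence $R=O(mb/\delta)$, which gives the second bound.

It remains to show that $\mathbb E R=O(\phi mbL)$. Each ring of a zone guard multiplies its slack by at most $7/8$, so zone guards ring $O(nL)$ times.

Fix an edge $e=(v,u)$, where $v$ has another outgoing edge, and fix all weights except $w_e$. Let $\mathcal C'$ be the curve of the variant without $e$. It does not depend on $w_e$. On the chain $\mathcal C'$, both $x_u+t$ and $y_v$ are non-decreasing. Therefore

$$g=x_u+t-y_v\quad\text{is a 1-Lipschitz function of}\quad\rho=x_u+t+y_v.$$

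The number $\rho$ ranges over a compact subset of an interval of length $2b+6$. For a budget $r$, let $\Lambda_r$ be the Lebesgue measure of the set of $\rho$ with $|g(\rho)-w_e|\le5r$. By Fubini's theorem,

$$\mathbb E\Lambda_r\le10\phi r(2b+6).$$

While $e$ is unchosen, the current point lies on $\mathcal C'$, with the same $y_v$, and the slack of $e$ is $|g(\rho)-w_e|$. An alarm of budget $r$ is set at a slack below $4r$. Before it rings, $\rho$ grows by at least $r/2$. During the first $r/2$ of this growth the slack stays below $5r$.

Different alarms of $e$ give non-overlapping intervals of $\rho$, because $\rho$ is monotone along the walk. So $e$ has at most $2\Lambda_r/r$ rings with budget $r$, which is $O(\phi b)$ in expectation. Summing over edges and budgets completes the proof. ∎

**Lemma 7.** *Sweep$(b,\delta)$ aborts with probability $O(\phi^3m^4b\,\delta^2)$.*

*Proof.* An abort requires three guards with slack below $\delta$ at one point $(t,x)\in\mathcal C$. Associate with an edge guard its edge, and with a zone guard $y_v\le\theta$ the edge $\tau(v)$. The three associated edges are distinct. There are at most $(5m)^3$ possibilities for these edges and the kinds of their guards. Fix one of them.

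Form a variant by deleting the edges of the edge guards and pinning the vertex of each zone guard to its $\theta$. Its curve $\mathcal C'$ does not depend on the three associated weights. Condition on all other weights. Since $\mathcal C'$ is a chain on which the sum of coordinates varies by at most $nb+2$, it has a $\delta$-net of $O(nb/\delta)$ points in the maximum norm.

The map $F_t$ of the variant preserves the box $\{x'\in[0,b]^V:\|x'-x\|_\infty\le\delta\}$. Indeed, it is 1-Lipschitz, it fixes the unpinned coordinates of $x$, and the pinned constants are within $\delta$ of $x$. So it has a fixed point in this box. Some point of the net is therefore within $2\delta$ of $(t,x)$.

At that net point, $|z_e-\theta|\le5\delta$ for the edge of each zone guard. For each deleted edge we have $|z_e-y_v|\le9\delta$, where $y_v$ is taken over the undeleted edges. For a fixed net point, reveal first the weights associated with zone guards and then those of the deleted edges. Each weight must fall into an already determined interval of length at most $18\delta$. The union bound gives

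$$(5m)^3\cdot O(nb/\delta)\cdot(18\phi\delta)^3=O(\phi^3m^4b\,\delta^2).\qquad∎$$

**Theorem 1.** *Let an arena have capacity $\kappa$, and let its weights be independent, in $[-1,1]$, with densities at most $\phi$. Almost surely, Solve terminates with all values and optimal positional strategies for both players. It also gives $\mathsf{lb}^{w-t}$ for any one toll $t\in(-1,1]$, which may depend on the weights. The expected number of operations is*

$$O\big(\phi m(\kappa+1)\log^4(\phi m+2)\big).$$

*The algorithm does not need to know $\kappa$ or $\phi$.*

*Proof.* Correctness follows from Lemmas 3 and 4. Fix $b$ and put $X=\phi mb$. Let $\delta_j=2^{-k_j}$ be the successive precisions, and let $j^*$ be the first index with $\delta_j\le X^{-20}$. The numbers $k_j$ grow geometrically and $k_{j^*}=O(\log X)$. By Lemma 6, the runs up to $j^*$ have total expected cost $O(X\log^4X)$.

For $j\ge j^*$, run $j+1$ takes place with probability $O(X^4\delta_j^2)$, by Lemma 7. Since $\delta_{j+1}\ge\delta_j^{3/2}/2$, the second bound of Lemma 6 shows that it costs $O(X^2\delta_j^{-3/2}k_j)$. These runs contribute $O(X^6\sum_{j\ge j^*}\delta_j^{1/2}k_j)=O(1)$ to the expectation.

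By Lemma 4, the outer loop stops at the latest at the first $a>2\kappa$. Summing over $a=1,2,4,\dots$ and using $\kappa<m$ gives the bound. ∎

## 4 Evaluation on Random Games

We now bound the capacity of random arenas. No assumption on the weights is involved.

### 4.1 Input MPGs

A *random model* has a fixed number $k\ge1$ of layers $V_0,\dots,V_{k-1}$, indexed modulo $k$. Each layer has $N$ vertices, so $n=kN$. Every vertex of $V_i$ independently draws its owner and its out-degree $D\ge1$ from a fixed joint distribution, which may depend on $i$ and has $\mathbb ED<\infty$. Each of its edges gets an independent uniform head in $V_{i+1}$. The expected number of edges is $O(n)$.

For $s\in[0,1]$, define

$$f_i(s)=\mathbb E\big[(1-(1-s)^D)\,\mathbf 1_{\rm Max}\big]+\mathbb E\big[s^D\,\mathbf 1_{\rm Min}\big],\qquad f=f_0\circ\dots\circ f_{k-1}.$$

Thus $f_i(s)$ is the probability that, from a vertex of $V_i$, Max can force the next move into a given subset of density $s$ of $V_{i+1}$. The functions $f_i$ are continuously differentiable on $[0,1]$. The model is *non-critical* if there is no $s\in[0,1]$ with $f(s)=s$ and $f'(s)=1$.

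**Lemma 8.** *(a) Let $k=1$, and let a vertex belong to Max with probability $p$, independently of $D$. The model is non-critical if and only if both*

$$f'(0)=p\,\mathbb ED+(1-p)\Pr[D=1]\quad\text{and}\quad f'(1)=(1-p)\,\mathbb ED+p\Pr[D=1]$$

*differ from $1$. This holds if $p=1/2$ and $\Pr[D\ge3]>0$. It also holds if $D=d\ge2$ is constant and $p\notin\{1/d,\,1-1/d\}$.*

*(b) The alternating model, with $V_0=V_{\rm Max}$, $V_1=V_{\rm Min}$ and constant out-degrees $d_0,d_1\ge2$, is non-critical.*

*Proof.* (a) The points $0$ and $1$ are fixed by $f$, so the condition is necessary. The derivative $f'(s)=\mathbb E[pD(1-s)^{D-1}+(1-p)Ds^{D-1}]$ is convex, and analytic on $(0,1)$. If $f(s)-s$ has a double zero in $(0,1)$, Rolle's theorem gives three zeros of $f'-1$. Then $f'-1$ vanishes on an interval, hence everywhere, and $f'(0)=1$. The two special cases follow from the formulas.

(b) Here $f(s)=1-(1-s^{d_1})^{d_0}$ and $f'(0)=f'(1)=0$. At an inner fixed point put $u=s^{d_1}$. Then

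$$f'(s)=\frac{d_0u}{s}\cdot\frac{d_1(1-s)}{1-u},$$

and both factors exceed $1$ by Bernoulli's inequality. ∎

One critical model is $k=1$, $D=2$, $p=1/2$, for which $f(s)=s$. Out-degree two is also the case that Combes and Touati [6] single out for parity games.

We also consider the *benchmark arenas*, which follow the description of the family "rand$x$" in [4]. For a fixed $d>1$, they consist of a random Hamiltonian cycle and $\lfloor(d-1)n\rfloor$ further edges with independent uniform ends. The owners are chosen by fair coins. For them we put $k=1$ and $N=n$.

### 4.2 Results

The idea is as follows. A very large finite energy forces many energy levels to be occupied. Some range of these levels then contains few vertices and has a thin boundary. Colouring the vertices below, inside and above this range gives an almost stable colouring with a small middle class. We first show that such colourings do not exist.

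For $\chi:V\to\{1,2,3\}$, define $\chi'(v)=\operatorname{opt}_v\chi(u)$ and $M(\chi)=\chi^{-1}(2)$.

**Lemma 9.** *For a non-critical model, and for the benchmark arenas, there are constants $c,\beta_0>0$ with the following property. Let $\eta=c/(12\ln 3n)$. With probability $1-n^{-\Omega(\log n)}$, there is no $\chi$ with $\ln^2n\le|M(\chi)|\le\beta_0N$ that differs from $\chi'$ on at most $\eta|M(\chi)|$ vertices.*

*Proof.* We begin with a non-critical model. Let $P_i=(\alpha_i,\beta_i,1-\alpha_i-\beta_i)$ be the densities of the three colours of $\chi$ in $V_i$, and let $\beta=\sum_i\beta_i$. For fixed $\chi$, the colours $\chi'(v)$ are independent. On $V_i$ their distribution is

$$Q_i=\big(f_i(\alpha_{i+1}),\ \ f_i(\alpha_{i+1}+\beta_{i+1})-f_i(\alpha_{i+1}),\ \ 1-f_i(\alpha_{i+1}+\beta_{i+1})\big).$$

We claim that there are $c,\beta_0>0$ such that

$$\sum_i\big\|\sqrt{P_i}-\sqrt{Q_i}\big\|_2^2\ge c\beta\qquad\text{whenever }0<\beta\le\beta_0.\tag{2}$$

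Otherwise there is a sequence along which $\beta\to0$ and the left side is $o(\beta)$. Pass to a subsequence on which $\alpha_i\to s_i$ and $\beta_i/\beta\to\gamma_i$, so that $\sum_i\gamma_i=1$. The first coordinates give $s_i=f_i(s_{i+1})$. The second coordinates, divided by $\beta$, give $\gamma_i=f_i'(s_{i+1})\gamma_{i+1}$. If one $\gamma_i$ vanished, all would. So all are positive and $\prod_if_i'(s_{i+1})=1$. This says that $f(s_0)=s_0$ and $f'(s_0)=1$, a contradiction.

Now fix the densities $(P_i)$, for which there are at most $(N+1)^{2k}$ choices. Let $\mu=\beta N=|M(\chi)|$ be in the range of the lemma. For all $\chi$ with these densities, $\chi'$ has the same product distribution $Q$. Let $\mathcal R$ be the set of colourings whose densities $\tilde P_i$ satisfy

$$\sum_i\|\tilde P_i-P_i\|_1\le2\eta\mu/N.$$

If $\chi'$ is within Hamming distance $\eta\mu$ of $\chi$, then $\chi'\in\mathcal R$. Each colouring has at most $(3n)^{\eta\mu}$ colourings within that distance. So the expected number of forbidden $\chi$ with these densities is at most $(3n)^{\eta\mu}Q(\mathcal R)$.

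Under $Q$, given densities $(\tilde P_i)$ occur with probability at most $\exp(-N\sum_i\mathrm{KL}(\tilde P_i\|Q_i))$, where KL is the relative entropy [9, Chapter 11]. Moreover,

$$\mathrm{KL}(\tilde P_i\|Q_i)\ge\big\|\sqrt{\tilde P_i}-\sqrt{Q_i}\big\|_2^2\ge\tfrac12\big\|\sqrt{P_i}-\sqrt{Q_i}\big\|_2^2-\|\tilde P_i-P_i\|_1.$$

By (2), $Q(\mathcal R)\le(N+1)^{2k}\exp(-c\mu/2+2\eta\mu)$. Since $2\eta+\eta\ln3n\le c/4$ and $\mu\ge\ln^2n$, the expected total number of forbidden colourings is at most

$$(N+1)^{4k}\exp\big(-\tfrac c4\ln^2n\big).$$

For the benchmark arenas, compare with the model $k=1$, $p=1/2$, $D=1+\mathrm{Poisson}(d-1)$, which is non-critical by Lemma 8. For a fixed $\chi$, the probability of any outcome of $\chi'$ is at most $n^{O(1)}$ times its probability in this model. This follows from three observations.

- The extra edges are distributed as the Poisson edges conditioned on their total number. This event has probability $\Omega(n^{-1/2})$.
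- The Hamiltonian cycle is a uniform permutation conditioned on an event of probability $1/n$.
- Only the colours of the heads matter. For a uniform permutation, they are distributed as for independent heads conditioned on hitting each colour class as many times as its size. This event has probability at least $(n+1)^{-3}$ [9, Chapter 11].

The extra polynomial factor does not affect the conclusion. ∎

**Theorem 2.** *For every non-critical random model, and for the benchmark arenas with any fixed $d>1$, there is a constant $C$ such that $\kappa\le C\log^2n$ with probability $1-n^{-\Omega(\log n)}$.*

*Proof.* Assume the conclusion of Lemma 9. Put

$$i_0=\lceil\ln^2n\rceil,\qquad h=i_0+2\Big\lceil\frac{\ln n}{\ln(1+\eta)}\Big\rceil+2,\qquad J=(2h+1)\lceil k/\beta_0\rceil.$$

Then $J=O(\log^2n)$. Suppose that for some $w:E\to[-1,1]$, the vector $x=\mathsf{lb}^w$ has a finite entry above $2J$.

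Every *band* $B_j=\{v:2j<x_v\le2j+2\}$ with $0\le j<J$ is non-empty. Suppose $B_j$ were empty, and subtract $1$ from all entries above $2j+2$. An inequality $x_v\ge x_u-w_e$ could only be destroyed if $v$ is lowered and $u$ is not. In that case $x_u-w_e\le2j+1$, which is below the new $x_v$. So the smaller vector would still satisfy the inequalities in (F1), contrary to minimality.

Divide these bands into $\lceil k/\beta_0\rceil$ blocks of $2h+1$ consecutive bands. Some block contains at most $\beta_0N$ vertices. For $0\le i\le h$, let $M_i$ be the union of the $2i+1$ central bands of this block. Then $|M_i|\ge2i+1$. For some $i\in\{i_0+1,i_0+3,\dots,h-1\}$ we have

$$|M_{i+1}|\le(1+\eta)|M_{i-1}|,$$

since otherwise $|M_h|>n$.

Give colour $2$ to $M_i$, colour $1$ to the vertices with smaller energy, and colour $3$ to those with larger or infinite energy. The colour is a monotone function of the energy, so $\chi'(v)$ is the colour of the number $\operatorname{opt}_vx_u$. By (F1), this number and $x_v$ are either both infinite or differ by at most $1$. Hence $\chi'(v)\ne\chi(v)$ is possible only for $v\in M_{i+1}\setminus M_{i-1}$. This set has at most $\eta|M_i|$ elements, and $\ln^2n\le|M_i|\le\beta_0N$. This contradicts Lemma 9.

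The same argument applies to $\mathsf{lb}_*^w$, with colours $1$ and $3$ exchanged. Therefore $\kappa\le2J$. ∎

Combining Theorem 2 with Lemma 1 and Theorem 1 gives the running times.

**Theorem 3.** *Draw an arena from a non-critical random model or from the benchmark family. With probability $1-n^{-\Omega(\log n)}$, it has all of the following properties.*

1. *For all integer weights bounded by $W\ge1$, value iteration with the bound $O(W\log^2n)$ solves the lower-bound problem in time $O(mW\log^2n)$. The lower-weak-upper-bound problem is solved within the same time for every $b$.*
2. *For all real weights bounded by $W$ and all $0<\varepsilon\le1$, the game with $O(\varepsilon^{-1}\log^2n)$ steps gives all values up to $\varepsilon W$, in $O(\varepsilon^{-1}m\log^2n)$ operations.*
3. *For every choice of independent weights in $[-1,1]$ with densities at most $\phi$, Solve computes the exact values, optimal positional strategies and the minimal initial energies in $O(\phi m\log^6(\phi m+2))$ expected operations.*

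The weights in the first two items, and their distributions in the third, may depend on the arena. Shifting the weights to bring the values close to zero, as is done in [4], is covered by the first item for integer weights and by the toll in Theorem 1 for real weights.

Finally, we show that non-criticality cannot be omitted from Theorem 2.

**Theorem 4.** *Consider a model as in Lemma 8(a), with $\mathbb ED^2<\infty$. If it is critical, then $\kappa=\Omega(n^{1/20})$ with probability $1-o(1)$.*

*Proof.* By Lemma 8, and after exchanging the players if necessary, $f'(0)=1$. Call an edge *controlled* if its tail belongs to Max or has out-degree one. The expected number of controlled edges leaving a vertex is $f'(0)=1$.

Let $\lambda=\lfloor n^{1/20}\rfloor$. A *candidate* is a cycle of controlled edges with length $\ell\in[\lambda,\lambda^2]$. The expected number of candidates of length $\ell$ is $(1-o(1))/\ell$. For a candidate $Z$, let $A_j$ be the set of vertices from which Max can force a visit to $Z$ within $j$ moves. Call $Z$ *isolated* if no edge outside $Z$ has its tail on $Z$ and its head in $A_{\lambda^2}$.

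Condition on a given candidate being present, and reveal $A_0,A_1,\dots$ in turn. Put $s_j=|A_j|/n$ and $s_{-1}=0$. A vertex outside $A_j$ joins $A_{j+1}$ with conditional probability

$$\frac{f(s_j)-f(s_{j-1})}{1-f(s_{j-1})}.$$

Since $\mathbb ED^2<\infty$, this is at most $(1+O(n^{-1/2}))(s_j-s_{j-1})$ as long as $s_j\le n^{-1/2}$. Stop the process when $|A_j|$ exceeds $\sqrt n$. After $\lambda^2$ steps the stopped process has expected size $O(\lambda^4)=o(\sqrt n)$. So $|A_{\lambda^2}|\le\sqrt n$ with probability $1-o(1)$.

The other edges with tails on $Z$ are independent of these sets, and their expected number is $O(\lambda^2)$. Hence $Z$ is isolated with conditional probability $1-o(1)$.

Let $Y$ be the number of isolated candidates and let $\Sigma=\sum_{\ell=\lambda}^{\lambda^2}1/\ell$, which tends to infinity. We have $\mathbb EY=(1-o(1))\Sigma$. Distinct isolated candidates are vertex-disjoint, since otherwise one would provide a short controlled path leaving and re-entering the other. Thus $\mathbb EY^2\le\Sigma+\Sigma^2$. By Chebyshev's inequality, an isolated candidate exists with probability $1-o(1)$.

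Give weight $-1$ to its first $\lfloor\ell/2\rfloor$ edges, weight $+1$ to its remaining edges, and weight $-1$ to all other edges of the arena. From the first vertex of the cycle, Max survives by staying on it. If he leaves it, Min can keep the play off the cycle for $\lambda^2$ moves. In either case he needs at least $\lfloor\lambda/2\rfloor$ units of energy. ∎

## 5 Conclusion

On non-critical sparse random arenas, a battery of size $O(W\log^2n)$ is as good as an unbounded one, with high probability and for all weights. For bounded integer weights, this makes both energy problems solvable in near-linear time. For independent real weights with bounded densities, following the curve of a shared battery gives the exact values, strategies and minimal initial energies in near-linear expected time.

Our results do not bound the running time of the algorithm of [4] itself, and they do not cover its grid benchmarks. They also leave open the lower-weak-upper-bound problem with real weights and a battery too small for Lemma 1(a). We do not know whether $\log^2n$ in Theorem 2 can be replaced by $\log n$, or whether the critical models admit near-linear algorithms.
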